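\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{No Strategy Secures an Equal Share of a Large Winner-Takes-All Resource Allocation Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a player can guarantee in the round-robin tournament of Nathaniel and Hassin, where $n$ players split equal budgets among all-pay matches before learning the schedule. In each variation that they solve exactly, an equilibrium strategy secures an equal share of the payoff whatever the opponents do. We show that this cannot be extended to the winner-takes-all payoff with many players. For all sufficiently large $n$, every mixed strategy is held to $O(n^{-2}(\log n)^{-1/2})$, less than the square of the equal share, by opponents who draw independently from a suitable common strategy. The loss is only polynomial: one strategy secures $n^{-B}$ against all opponents, for an absolute constant $B$ whose best value we do not determine. For large $n$ we also construct coarse correlated equilibria realizing every division of the prize in which all shares are at least $C/(n\log n)$, for an absolute constant $C$. In one of them a named player wins with probability $1-O(1/\log n)$.
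\end{abstract}

\section{Introduction}

We ask how much of a league's prize a team can secure by its own planning. Our setting is the resource allocation tournament of Nathaniel and Hassin (2026). Every pair of players meets once, each player divides a fixed budget among their matches in advance, and the larger allocation wins each match.

The format appears to protect every participant. Budgets are equal, and nobody knows which opponent a given allocation will meet. A group of players therefore cannot throw matches to a friend or concentrate its resources on a rival.

The exact results of Nathaniel and Hassin agree with this impression. When players maximize total points, they obtain equilibria from the uniform marginals of the Colonel Blotto game (Borel and Ville, 1938; Roberson, 2006). When three players compete for a single prize, they prove that the equal split is the only symmetric equilibrium, and observe that it is a best response to every common strategy of the opponents. In both cases the equilibrium strategy earns at least an equal share against arbitrary play. For a single prize and more players, they compute approximate equilibria with four and five players. It is natural to ask whether an equally safe strategy exists for every number of players.

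Such guarantees have been studied in other games. Ge et al. (2024) propose the equal share as a goal in symmetric constant-sum games. They consider both of the maximin values that we use, and show by example that these can fall short of it. Castronova et al. (2021) study a player facing a coalition in a model of Guts poker. In the two-player Blotto game, Behnezhad et al. (2019) seek strategies that maximize the guaranteed probability of reaching a given score. For the winner-takes-all tournament with more than three players, we know of no earlier bound on the guarantee other than the trivial upper bound $1/n$.

We prove that, for large $n$, the guarantee lies between $n^{-B}$ and $Cn^{-2}(\log n)^{-1/2}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The opponents get around the hidden schedule by concentrating their bids at a few secret levels, which a few of them outbid slightly. The same device gives very unequal coarse correlated equilibria, in the sense of Moulin and Vial (1978): a lottery can award almost the whole prize to one player, and still nobody gains by opting out of it (Theorem~\ref{thm:cce}).

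Several tools come from earlier work. Measuring a bid against a line above the opponents' distribution function is standard for Lotto games (Hart, 2008). Our product bound on the leading score is in the spirit of Huber (1963) and rests on negative association (Joag-Dev and Proschan, 1983). The polynomial guarantee uses a theorem of Haglund et al. (1999) on rook placements.

Section 2 fixes the model and Section 3 describes the basic device. Section 4 applies it with one favorite and Section 5 with many. Section 6 gives the polynomial guarantee, with one lemma deferred to the appendix, and Section 7 lists open questions.

\section{Model}

There are $n=m+1$ players. We scale each budget to $m$, so an \emph{allocation} is a vector in $[0,\infty)^m$ with sum $m$. Its coordinates are called \emph{bids}. Each player's bids are dealt to their $m$ opponents by a uniformly random permutation, independently across players. In a match the higher bid earns one point, and equal bids earn half a point each. Under the \emph{total points payoff} a player receives their score. Under the \emph{winner-takes-all payoff} the players with the highest score split a prize of $1$ equally.

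We describe the game from the position of one player, ``I''. My expected winner-takes-all payoff from a mixed strategy $\sigma$ is $u(\sigma;y^1,\dots,y^m)$ against allocations $y^1,\dots,y^m$. It is $u(\sigma,\tau)$ when the opponents draw independently from a common strategy $\tau$.

\begin{definition}
The \emph{guarantee} and the \emph{guarantee against a common strategy} are
\[
g_n=\sup_\sigma\inf_{y^1,\dots,y^m}u(\sigma;y^1,\dots,y^m),
\qquad
\bar g_n=\sup_\sigma\inf_\tau u(\sigma,\tau).
\]
A \emph{coarse correlated equilibrium} is a lottery over profiles of allocations such that no player gains in expectation by replacing their allocation with a fixed one, chosen before the lottery is drawn.
\end{definition}

Since $u(\sigma,\sigma)=1/n$, we have $g_n\le\bar g_n\le 1/n$. Every player receives at least $g_n$ in every coarse correlated equilibrium.

\begin{remark}\label{rem:safe}
In the variations solved exactly by Nathaniel and Hassin, a player can secure an equal share. A Blotto strategy has marginals $\mathrm U[0,2]$, so a bid $t$ earns at most $t/2$ points against it, and it secures $m/2$ expected points. With three players and the winner-takes-all payoff, their Table 1 shows that the equal split always receives at least $1/3$. In these variations, therefore, all coarse correlated equilibria give equal payoffs.
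\end{remark}

From now on the payoff is winner-takes-all and $m$ is sufficiently large. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. If $y\in[0,\infty)^m$ has sum less than $m$, we write $y^+$ for the allocation obtained by spreading the remainder evenly. Thus $y_i^+>y_i$ for every $i$.

\section{Winner-takes-all payoff: a crowd and its champions}

In this section, we bound my payoff when most opponents play one allocation and a few play a good response to it.

Let $F$ be a distribution function with finite support in $[0,\infty)$ and mean at most $1$. The numbers $\min\{t\ge0:F(t)\ge i/m\}$, for $0\le i<m$, have sum at most $m$. Adding the remainder to the last of them gives the \emph{crowd allocation}. Its empirical distribution function $\hat F$ satisfies $|\hat F-F|\le1/m$. The players assigned this allocation form the \emph{crowd}.

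For a vector $x$, let $Z_x$ be a sum of independent Bernoulli variables with parameters $\hat F(x_i)$. For a vector $y$, let $Z^*_y$ be such a sum with parameters $\max\{F(y_i)-2/m,0\}$, independent of $Z_x$, and let $H_y$ be its distribution function.

\begin{lemma}\label{lem:crowd}
Suppose that I play $x$, that all but $k$ of my opponents belong to the crowd, and that $h$ of these $k$, the \emph{champions}, play $y^+$. Then my payoff is at most $\E\big[H_y(Z_x+2k)^h\big]$.
\end{lemma}

\begin{proof}
Replace the $k$ bids that I face from outside the crowd by independent samples from $\hat F$, and count draws as wins. The resulting count $Z$ has the law of $Z_x$, and my true score is at most $Z+k$. I receive nothing unless every champion wins at most $Z+k$ matches against the crowd.

Condition on my permutation, on the samples, and on which bid each crowd member uses against me. This fixes $Z$. The remaining bids of the crowd are dealt by independent uniform permutations, so they are negatively associated (Joag-Dev and Proschan, 1983). In particular, increasing events that depend on disjoint sets of these bids occur together with probability at most the product of their probabilities. Given the champions' permutations, the $h$ events above are of this kind. These permutations are independent, so the product bound survives averaging over them.

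A champion's $i$-th bid beats a crowd member with conditional probability at least $F(y_i)-2/m$, independently across crowd members. Exactly $k$ of the champion's bids are used outside the crowd. Hence each factor is at most $H_y(Z+2k)$.
\end{proof}

\section{Winner-takes-all payoff: one favorite}

In this section, we use two secret levels $a$ and $b$. Draw them independently, with $b$ uniform on $[1.1,1.2]$ and $a$ having density $4/(a\log m)$ on $[m^{-1/2},m^{-1/4}]$. Let $F$ be $0$ below $a$ and jump to the values $2a$, $0.4$ and $1$ at the points $a$, $0.6$ and $b$. Its mean is at most $0.96$.

Let $\ell$ be the affine function with $\ell(a)=2a$ and $\ell(b)=1$. Its slope lies in $[0.8,1]$, and $\ell(0)\ge a$. Put $M=m\ell(1)\ge0.8m$ and $r=\lceil m^{3/4}\rceil$.

Choose $f\in(0,1)$ with $fa+(1-f)b=1$. Let $y$ have $\lfloor mf\rfloor$ entries $a$, $\lfloor m(1-f)\rfloor-1$ entries $b$, and zeros elsewhere. Obtain $y'$ from $y$ by setting $r$ of the entries $b$ to zero and adding $rb$ to another entry $b$. Then
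\[
\sum_iF(y_i)=M-O(1),\qquad \sum_iF(y_i')=M-r-O(1).
\]
One player, the \emph{favorite}, plays $y^+$. Another, the \emph{deputy}, plays $(y')^+$. The others form the crowd. The deputy is there to deter the favorite from deviating.

\begin{lemma}\label{lem:favorite}
There is an absolute constant $C_0$ such that, on average over $a$ and $b$:
\begin{enumerate}
\item the favorite is the sole winner with probability at least $1-n^{-3}$;
\item any other player who switches to a fixed allocation receives at most $C_0/(n\log n)$;
\item if the favorite switches to a fixed allocation, they receive at most $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing to $y^+$ or $(y')^+$ raises each entry by $O(1/m)$, which does not change its $F$-value. Given a player's own permutation, their score is a sum of $m$ independent variables in $[0,1]$. Up to $O(1)$, its mean is $M$ for the favorite, $M-r$ for the deputy, and $m/2$ for a crowd member. By Hoeffding's inequality, a deviation of $r/3$ has probability at most $2e^{-c\sqrt m}$. A union bound proves the first claim.

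Now suppose that I switch to $x$. Define the \emph{waste} of a bid by $w(t)=\ell(t)-F(t)$, and let $D=\sum_iw(x_i)$. We have $w\ge a$ on $[0,a)$ and $w\ge0.08$ on $[0.6,b)$. On the other two steps, $w$ grows from zero with slope at least $0.8$. Hence
\[
10w(t)\ge\begin{cases}|t-a|,&t<0.6,\\ |t-b|,&t\ge0.6,\end{cases}
\qquad F(t)(1-F(t))\le2a+3w(t).
\]
Let $x$ have $n_1$ bids below $0.6$, with average $\xi_1$, and $n_2$ other bids, with average $\xi_2$. Then
\[
10D\ge n_1|\xi_1-a|+n_2|\xi_2-b|\ge|m-n_1a-n_2b|.
\]
If $\min(n_1,n_2)<m/20$, this gives $D\ge m/250$ for all $a$ and $b$. Otherwise it gives
\begin{equation}\label{eq:two}
200D\ge m\big(|\xi_1-a|+|\xi_2-b|\big).
\end{equation}

For the second claim, Lemma~\ref{lem:crowd} bounds my payoff by $\Pr(Z_x-Z_y^*\ge-4)$. This difference has mean at most $-D+O(1)$ and variance at most $4am+3D+O(1)$. By Bernstein's inequality, the probability is at most $Ce^{-cD/\sqrt{am}}$. This is negligible if $D\ge m/250$. Under \eqref{eq:two}, we integrate over $b$ and then substitute $s=\sqrt a$, using $|\xi_1-a|/\sqrt a\ge|\sqrt{\xi_1}-s|$. My average payoff is at most
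\[
C\int\sqrt{\frac am}\;e^{-c\sqrt m\,|\xi_1-a|/\sqrt a}\,\frac{da}{a\log m}
\le\frac{C}{\sqrt m\log m}\int_{\mathbb R}e^{-c\sqrt m\,|\sqrt{\xi_1}-s|}\,ds
\le\frac{C}{m\log m}.
\]

For the third claim, apply Lemma~\ref{lem:crowd} with the deputy as champion. If $D\ge2r$, Hoeffding's inequality bounds my payoff by $e^{-c\sqrt m}$. If $D<2r$, then \eqref{eq:two} holds and $|\xi_2-b|\le400r/m$, an event of probability $O(m^{-1/4})$.
\end{proof}

The factor $\log n$ comes from the number of possible scales of $a$. It makes the payoffs from opting out small enough that all the other players can be compensated with a vanishing part of the prize.

\begin{theorem}\label{thm:cce}
There is an absolute constant $C$ such that, for all sufficiently large $n$, every vector $q$ with $\sum_iq_i=1$ and $\min_iq_i\ge C/(n\log n)$ is the payoff vector of a coarse correlated equilibrium. In particular, in some coarse correlated equilibrium a named player is the sole winner with probability $1-O(1/\log n)$.
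\end{theorem}

\begin{proof}
Take $C=2C_0$. Write the favorite's expected payoff as $1-m\delta$, so that $m\delta\le n^{-3}$. The lottery makes Player $i$ the favorite with probability $\lambda_i=(q_i-\delta)/(1-n\delta)$, picks the deputy uniformly among the others, and draws $a$ and $b$ independently of these choices. Player $i$ receives $\lambda_i(1-m\delta)+(1-\lambda_i)\delta=q_i$. Since $0\le\lambda_i\le2q_i$, Lemma~\ref{lem:favorite} bounds the payoff from any deviation by $\lambda_i/4+C_0/(n\log n)\le q_i$. For the last statement, give the minimum share to all players but one.
\end{proof}

\section{Winner-takes-all payoff: many champions}

In this section, we push my payoff below $n^{-2}$. With about $\sqrt n$ champions, guessing their allocation only gives me a chance of about $n^{-1/2}$. Moreover, my variance now matters as well as my mean, which lets the opponents make me guess three levels. Each guess succeeds with probability about $n^{-1/2}$.

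\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all sufficiently large $n$,
\[
g_n\le\bar g_n\le\frac{C}{n^2\sqrt{\log n}}.
\]
\end{theorem}

\begin{proof}
We construct a random common strategy $\tau$ such that the average of $u(x,\tau)$ obeys this bound for every allocation $x$. By Fubini's theorem, every $\sigma$ then obeys it against some realization of $\tau$.

\emph{The construction.} Fix a sufficiently small absolute constant $\epsilon>0$. Constants in $O(\epsilon)$ terms do not depend on $\epsilon$. Put
\[
\theta=10\sqrt{\frac{\log m}{m}},\qquad K=\lceil1/\theta\rceil,\qquad \ell(t)=\epsilon+\tfrac45t,\qquad M=m\ell(1).
\]
Draw $t_1,t_2,t_3$ independently and uniformly from $[\epsilon,2\epsilon]$, $[\frac58,\frac58+\epsilon]$ and $[\frac54-3\epsilon,\frac54-2\epsilon]$, and let
\[
p_j=\frac{e^{\theta\ell(t_j)}-1}{e^\theta-1}\le\ell(t_j)<1 .
\]
Then $(p_1,p_2,p_3)=(0,\frac12,1)+O(\epsilon)$. Let $F$ be $0$ below $t_1$ and jump to $p_1,p_2,p_3,1$ at $t_1,t_2,t_3,2$. Its mean is $\frac{15}{16}+O(\epsilon)<1$.

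The linear system
\[
\sum_jf_j=1,\qquad\sum_jf_jt_j=1,\qquad\sum_jf_jp_j(1-p_j)=\tfrac1{100}
\]
is an $O(\epsilon)$ perturbation of a nonsingular system with solution $(0.18,0.04,0.78)$, so it has a positive solution. Let $y$ have $\lfloor mf_j\rfloor-1$ entries $t_j$ for each $j$, and zeros elsewhere. The strategy $\tau$ plays $y^+$ with probability $K/m$ and the crowd allocation otherwise. Except with probability at most $m^{-3}$, the number $k$ of champions that I face lies in $[K/2,2K]$.

\emph{The best champion.} Define $R(s)=m^{-1/2}e^{\theta(s-M)}$, which equals $1$ at $s_0=M+\theta m/200$. We use the expansion
\begin{equation}\label{eq:taylor}
\log\big(1+(e^\lambda-1)p\big)=\lambda p+\tfrac12\lambda^2p(1-p)+O(\lambda^3).
\end{equation}
The choice of $p_j$ gives $\E e^{\theta Z_y^*}=(1+o(1))e^{\theta M}$. Tilt the law of $Z_y^*$ by $e^{\theta Z_y^*}$. The summands remain independent, and those for the entries $t_j$ now have parameter $\ell(t_j)+\frac12\theta p_j(1-p_j)+O(\theta^2)$. The tilted mean is therefore $s_0+O(\log m)$, and the tilted variance is $(1+o(1))m/100$.

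If $|s-s_0|\le\sqrt m$, the Berry--Esseen theorem gives the interval $(s+4K,s+5K]$ tilted probability at least $c/\sqrt{\log m}$. Undoing the tilt, we get $1-H_y(s+4K)\ge c/(R(s)\sqrt{m\log m})$. For $k\in[K/2,2K]$ this yields
\[
H_y(s+2k)^k\le\exp\Big(-\frac{c}{R(s)\log m}\Big).
\]
The right side is below $m^{-3}$ at $s=s_0-\sqrt m$. The left side increases with $s$ and is at most $1$, while $R(s)\ge1$ for $s\ge s_0$. Hence, for every real $s$ and every $\rho\in\{\frac47,1,4\}$,
\begin{equation}\label{eq:best}
H_y(s+2k)^k\le C\,(R(s)\log m)^\rho+m^{-3}.
\end{equation}

\emph{My score.} For my allocation $x$, put
\begin{gather*}
w(t)=\ell(t)-\theta^{-1}\log\big(1+(e^\theta-1)F(t)\big),\\
D=\sum_iw(x_i),\qquad v=\frac1m\sum_iF(x_i)(1-F(x_i)).
\end{gather*}
Comparing \eqref{eq:taylor} at $\lambda=\rho\theta$ and at $\lambda=\theta$ gives
\[
\log\E e^{\rho\theta(Z_x-M)}=-\rho\theta D+50\rho(\rho-1)v\log m+o(1).
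\]
By Lemma~\ref{lem:crowd} and \eqref{eq:best},
\begin{equation}\label{eq:pay}
u(x,\tau)\le C(\log m)^\rho\,m^{50\rho(\rho-1)v-\rho/2}\,e^{-\rho\theta D}+2m^{-3}.
\end{equation}
For $\rho=1$ the exponent of $m$ is $-\frac12$. It is at most $-\frac87$ if $v\le\frac1{700}$ and $\rho=4$, and also if $v\ge\frac7{100}$ and $\rho=\frac47$.

\emph{Guessing the levels.} The function $w$ equals $\ell(t)$ below $t_1$, equals $\frac45(t-t_j)$ from $t_j$ to the next jump, and equals $\ell(t)-1$ from $2$ on. Let $I_1=[0,\frac5{16})$, $I_2=[\frac5{16},\frac{15}{16})$ and $I_3=[\frac{15}{16},\infty)$. These formulas give
\begin{equation}\label{eq:near}
|t-t_j|\le5w(t),\qquad|F(t)-p_j|\le5w(t)\qquad(t\in I_j).
\end{equation}
Let $x$ have $n_j$ bids in $I_j$, with average $\xi_j$. These numbers do not depend on the secret levels, and $5D\ge\sum_jn_j|\xi_j-t_j|$. If $d$ of the three numbers $n_j$ are at least $m/200$, integration over the corresponding levels gives
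\begin{equation}\label{eq:guess}
\E\, e^{-\rho\theta D}\le C(m\log m)^{-d/2}.
\end{equation}

Levels for which $D>\epsilon m$ contribute $O(m^{-3})$, by \eqref{eq:pay} with $\rho=1$. If $D\le\epsilon m$, then \eqref{eq:near} gives $\frac58n_2+\frac54n_3=m+O(\epsilon m)$ and $n_2=4vm+O(\epsilon m)$, so
\[
(n_1,n_2,n_3)/m=\big(\tfrac15-2v,\;4v,\;\tfrac45-2v\big)+O(\epsilon).
\]
As $0\le v\le\frac14$, such levels exist only if $d\ge2$. Such levels with $\frac1{700}\le v\le\frac7{100}$ exist only if $d=3$. By \eqref{eq:pay} and \eqref{eq:guess}, the average of $u(x,\tau)$ is at most
\[
\frac{C\,m^{-1/2}\log m}{(m\log m)^{3/2}}+\frac{C\,m^{-8/7}(\log m)^4}{m\log m}+\frac{C}{m^{3}}\le\frac{C}{m^2\sqrt{\log m}}.\qedhere
\]
\end{proof}

\begin{remark}
If I know $\tau$, I can earn $1/n$ by copying it. Thus no strategy obtains more than an $o(1/n)$ fraction of the best-response payoff against every common strategy, whereas with three players the equal split obtains all of it. The theorem applies in particular to any symmetric equilibrium strategy and to the output of any algorithm that searches for one.
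\end{remark}

\section{Winner-takes-all payoff: a polynomial guarantee}

In this section, we limit what the opponents can do. Each secret level cost me a power of $n$, and the opponents may use many levels and different allocations. We show that my payoff can nevertheless be kept above a fixed power of $1/n$.

For $x,Y\in[0,\infty)^m$ and a uniformly random permutation $\pi$, let
\[
W(x,Y)=\#\{i:x_i\ge Y_{\pi(i)}\}.
\]
The next lemma says that one short list of vectors can imitate the good days of every allocation, without losing a single point.

\begin{lemma}\label{lem:list}
There is an absolute constant $A$ such that, for all sufficiently large $m$, some set $\mathcal N\subset[0,\infty)^m$ of at most $m^A$ vectors has the following property. If $y,Y\in[0,\infty)^m$, $\sum_iy_i\le m$ and $\Pr(W(y,Y)\ge T)\ge m^{-7}$, then some $x\in\mathcal N$ satisfies
\[
\sum_ix_i\le\sum_iy_i+m^{-4}\qquad\text{and}\qquad\Pr(W(x,Y)\ge T)\ge m^{-A}.
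\]
\end{lemma}

The appendix proves this lemma.

\begin{theorem}\label{thm:lower}
There is an absolute constant $B$ such that $g_n\ge n^{-B}$ for all sufficiently large $n$. This payoff is secured by a uniform choice from polynomially many allocations.
\end{theorem}

\begin{proof}
I choose uniformly among the allocation $x^0=(\frac m{m-1},\dots,\frac m{m-1},0)$ and the allocations $x^+$ for which $x\in\mathcal N$ has sum less than $m$. Fix the opponents' allocations $y^1,\dots,y^m$, and let $b_j\le1$ be the smallest bid in $y^j$.

Suppose first that $\sum_jb_j>m-m^{-2}$. Then every $b_j$ exceeds $1-m^{-2}$, so all opposing bids are below $m/(m-1)$, and $x^0$ wins $m-1$ matches. Only the opponent who meets my zero can finish above me, and only by dropping at most half a point against the other opponents. At most two opponents can do so, and my zero is placed independently of their matches with each other. Hence $x^0$ earns at least $(1-2/m)/n$, which suffices.

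Now suppose that $\sum_jb_j\le m-m^{-2}$. Let $Y$ be the random vector of bids used against me. Let $T$ be the largest integer such that $\Pr(W(y^j,Y)\ge T)\ge m^{-4}$ for some $j$, where the probability is over both $Y$ and $\pi$.

\emph{A score of $T$ usually suffices.} Condition on the index $i_k$ of the bid that each opponent $k$ uses against me. Let $s_j$ count the matches against other opponents that $j$ does not lose. In a fresh experiment defining $W(y^j,Y)$, consider the event that $\pi(i_j)=j$, that $j$ uses bid $i_j$, and that no $k\ne j$ uses bid $i_k$. It has probability $m^{-2}(1-1/m)^{m-1}\ge m^{-2}/e$. Given this event, $W(y^j,Y)$ has the conditional law of $1+s_j$. By the maximality of $T$, the conditional probability that $s_j\ge T$ is at most $em^{-2}$.

So, with conditional probability at least $1/2$, we have $s_j\le T-1$ for all $j$, and no opponent exceeds $T$ points. This event is independent of my allocation and my permutation. My payoff is therefore at least $1/(2n)$ times the probability that I win at least $T$ matches.

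\emph{Saving a little of the budget.} Let $y$ be an allocation $y^j$ that attains $T$. For every $\pi$, some $i$ has $y_i\ge b_{\pi(i)}+m^{-3}$. Hence there is a fixed $i$ such that, with probability at least $m^{-5}$, this inequality holds and the other bids contribute at least $T-1$ to $W(y,Y)$. Given $\pi$, this event does not depend on $Y_{\pi(i)}$, which equals $b_{\pi(i)}$ with probability at least $1/m$. Lowering $y_i$ by $m^{-3}$ thus gives a vector $y'$ with sum $m-m^{-3}$ and $\Pr(W(y',Y)\ge T)\ge m^{-6}$.

\emph{Reaching $T$.} With probability at least $m^{-6}/2$, the vector $Y$ satisfies $\Pr(W(y',Y)\ge T\mid Y)\ge m^{-7}$. For each such $Y$, Lemma~\ref{lem:list} supplies an $x\in\mathcal N$ with sum less than $m$. I choose $x^+$ with probability at least $1/(m^A+1)$, and $x^+$ wins outright every match counted by $W(x,Y)$. So I win at least $T$ matches with probability at least $m^{-2A-6}/4$.
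\end{proof}

\section{Conclusion}

Table~\ref{tab:summary} compares the exactly solved variations with the large winner-takes-all tournament.

\begin{table}[ht]
\centering
\begin{tabular}{|p{2.6cm}|p{3.4cm}|p{4.7cm}|}
\hline
& Total points, or winner-takes-all with $n=3$ & Winner-takes-all with large $n$\\ \hline
Guarantee & The equal share (Remark~\ref{rem:safe}) & Between $n^{-B}$ and $Cn^{-2}(\log n)^{-1/2}$\\ \hline
Coarse correlated equilibria & Equal shares only & Every division with all shares at least $C/(n\log n)$; none with a share below $n^{-B}$\\ \hline
\end{tabular}
\caption{Guarantees and equilibrium shares.}
\label{tab:summary}
\end{table}

The exponent of the guarantee remains open. It is at least $2$, and our proof of the lower bound gives a large constant that we have not tried to optimize. Our results are asymptotic, so they do not decide whether an equal share can be secured with four or five players.

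In Theorem~\ref{thm:cce} it is essential that players commit before the draw, since a crowd member who inspects their allocation learns the secret levels. We do not know whether comparable inequality is possible in a correlated equilibrium, where players may deviate after seeing their own allocation. Nor have we shown that the order $1/\log n$ of the favorite's shortfall is optimal.

\appendix

\section{Proof of Lemma~\ref{lem:list}}

Fix $y$, $Y$ and $T$. All implied constants are absolute, and a probability is called \emph{polynomial} if it is at least $m^{-O(1)}$. We replace $y$ by a vector with a short description that reaches $T$ with polynomial probability, and then round its entries up.

Let $p(t)=\#\{j:Y_j\le t\}/m$ and $d(s,t)=\Delta(1-\Delta)$, where $\Delta=|p(s)-p(t)|$. This is the variance of $\mathbf 1[Y_J\le s]-\mathbf 1[Y_J\le t]$ for a uniform index $J$, so $d(s,t)\le2d(s,t_0)+2d(t,t_0)$ for every $t_0$. The moment formulas for permutation sums (Hoeffding, 1951) give $W(y,Y)$ mean and variance
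\[
\mu=\sum_ip(y_i),\qquad V=\frac1{m-1}\sum_{i<k}d(y_i,y_k).
\]
We need two further facts.

\emph{Bernoulli representation.} If $\mathbf A$ is a square $0$--$1$ matrix with monotone columns and $\mathbf J$ is the all-ones matrix, then the permanent of $z\mathbf J+\mathbf A$ has only real zeros (Haglund et al., 1999, Theorem 1; see also Br\"and\'en et al., 2011). For a sorted vector $x$ and $\mathbf A_{ij}=\mathbf 1[x_i\ge Y_j]$, this permanent is $m!\,z^m\,\E(1+1/z)^{W(x,Y)}$. So the generating function of $W(x,Y)$ has only real zeros, and $W(x,Y)$ is distributed as a sum of independent Bernoulli variables.

\emph{Merging.} Let $\nu$ be a finitely supported measure on $[0,m]$ with integer mass $k$, and let $f_1,f_2$ map its support to $[0,1]$. There is a list of $k$ points of the support, with at most four distinct values, whose sum is at most $\int t\,d\nu$ and whose $f_j$-sum is within $3$ of $\int f_j\,d\nu$ for $j=1,2$. Indeed, Carath\'eodory's theorem gives a measure on at most four of the points with the same mass and the same three integrals. Round its weights down, and place the at most three missing units at the smallest point.

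Let $\Lambda$ be a sufficiently large absolute constant.

\subsection*{Large variance: $V\ge\Lambda\log m$}

Bernstein's inequality and the hypothesis give $T\le\mu+5\sqrt{V\log m}$. Split the counting measure of the entries of $y$ into two proportional parts of masses $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Merge the first using $p$. Some value $t_0$ then occurs at least $m/8$ times, and the inequality for $d$ gives $\sum_id(y_i,t_0)\ge V/2$. Merge the second part using $p$ and $d(\cdot,t_0)$.

The resulting vector $x$ has at most eight distinct values, and its sum is at most that of $y$. The mean and variance of $W(x,Y)$ satisfy
\[
\mu'\ge\mu-6,\qquad V'\ge\tfrac18(V/6-3)\ge V/50 .
\]
Thus $T\le\mu'+t$, where $t=43\sqrt{V'\log m}$. Tilt the law of $W=W(x,Y)$ by $e^{\lambda W}$, with $\lambda=6t/V'\le1$. For tilts in $[0,1]$, the Bernoulli representation keeps the variance in $[V'/e,eV']$. So the tilted mean lies in $[\mu'+2t,\mu'+17t]$, and by Chebyshev's inequality $[\mu'+t,\mu'+18t]$ has tilted probability at least $1/2$. Since $\E e^{\lambda W}\ge e^{\lambda\mu'}$, we get $\Pr(W\ge T)\ge\frac12e^{-18\lambda t}$, which is polynomial.

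\subsection*{Small variance: $V<\Lambda\log m$}

\emph{A reference bid.} At least half of the bids $y_k$ satisfy $\sum_id(y_i,y_k)\le4V$. Divide the bids into two groups according to whether $p(y_k)\le\frac12$, and mark the $\lceil m/5\rceil$ largest in each group, or the whole group if it is smaller. Some unmarked bid $t_0$ satisfies $\sum_id(y_i,t_0)\le4V$. At least $m/5$ bids then have $y_i\ge t_0$ and $p(y_i)-p(t_0)\le\frac12$.

A bid $t$ is on the \emph{high} side if $t\ge t_0$ and on the \emph{low} side otherwise. Its \emph{floor} is $t_0$ or $0$, respectively, and its \emph{target} is
\[
G(t)=\begin{cases}\{j:t_0<Y_j\le t\},&t\text{ high},\\ \{j:Y_j\le t\text{ or }Y_j>t_0\},&t\text{ low}.\end{cases}
\]
On each side the target grows with the bid. A bid \emph{hits} if $\pi$ sends it into its target. For any vector,
\[
W=mp(t_0)-\#\{\text{low bids}\}+\#\{\text{hits}\}.
\]
No bid will change sides before the final rounding, so we need only count hits.

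Call a bid a \emph{long shot} if $|G|\le m/2$, \emph{safe} if $|G^c|\le m/22$, and \emph{intermediate} otherwise. There are at least $m/5$ high long shots. Since $d(t,t_0)=|G(t)||G(t)^c|/m^2$, there are at most $176V$ intermediate bids, and
\begin{equation}\label{eq:small}
\sum_{\text{long shots}}|G(y_i)|+\sum_{\text{safe bids}}|G(y_i)^c|\le8Vm.
\end{equation}
Put $L=\lceil200\Lambda\log m\rceil$. The probability that at least $L$ long shots hit is at most
\[
\frac{(8Vm)^L}{L!\,(m-L)^L}\le(16eV/L)^L\le m^{-8}.
\]

On each side, sort the long shots in decreasing order. Call a bid \emph{special} if it is intermediate or is among the first $8L$ long shots of its side. There are at most $17L$ special bids, hence polynomially many sets of them. So for some set $P$ the following event $E$ has polynomial probability: $W\ge T$, fewer than $L$ long shots hit, and $P$ is exactly the set of special bids that hit.

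\emph{Simplifying the long shots.} Lower the special bids outside $P$ to their floors. On each side, let $e_N$ be the original excess of the $N$-th long shot over its floor. For $N=8L,16L,32L,\dots$, let block $N$ consist of the long shots in positions $N+1,\dots,2N$. In each nonempty block, select $N/4$ bids at random, or all of them if there are fewer. Raise the selected bids to excess $e_N$ and lower the others to the floor. The selected bids of a side form its \emph{staircase}.

Fix a permutation in $E$. Since $(N/4-L)/N\ge\frac18$, with probability at least $8^{-L}$ all the bids in the blocks that hit are selected, and then no hit is lost. So we can fix a selection for which, with the new vector, the event $E'$ that $W\ge T$ and all of $P$ hit has polynomial probability.

The sum of the bids has not increased, and this remains true if every $e_N$ in the staircases is doubled. Indeed, block $N$ would then have total excess at most $Ne_N/2$. For $N\ge16L$ this is covered by the original excess of block $N/2$. For $N=8L$ it is covered by the at least $7L$ special long shots of that side that were lowered.

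Call the high long shots that were lowered to $t_0$ \emph{fillers}. Their targets are empty. At most half of the high long shots were selected and fewer than $L$ lie in $P$, so there are at least $m/11$ fillers.

\emph{Simplifying the other bids.} Let $Q$ consist of $P$, the safe bids and the fillers. Condition on where $\pi$ sends the bids outside $Q$. With polynomial probability, the conditional probability of $E'$ is polynomial. Fix such a conditioning. Let $U$ be the set of indices left for $Q$, and put $\gamma(t)=|G(t)\cap U|/|U|$.

As $|U|\ge m/11$ and $|P|=O(\log m)$, all of $P$ hit with probability at most $2\prod_{i\in P}\gamma(y_i)$. This product is therefore at least $m^{-O(1)}$, and only $O(1)$ bids of $P$ have $\gamma<m^{-1/2}$. Leave those unchanged. On each side, merge the other bids of $P$ using the function $\log(1/\gamma)/\log m$. This decreases the product by a factor of at most $m^6$. On each side, also merge the safe bids using $|G^c|/m$.

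Now deal the bids of $Q$ one at a time, with the fillers last.
\begin{itemize}
\item The $O(1)$ unchanged bids of $P$ can all hit, so they do so with polynomial probability.
\item Each merged bid of $P$ then hits with probability at least $\gamma-|P|/|U|\ge\gamma/2$.
\item Each safe bid then misses with probability at most $11|G^c|/m\le\frac12$. By \eqref{eq:small}, these bounds sum to $O(\log m)$.
\end{itemize}
With polynomial conditional probability, therefore, every bid of $Q$ other than the fillers hits. This is at least as many hits as $Q$ had on $E'$, so $W\ge T$.

\subsection*{Rounding and counting}

In both cases we have obtained vectors consisting of $O(1)$ distinct values in $[0,m]$ and at most two staircases. Round these values, and the floors of the staircases, up to multiples of $m^{-6}$. Round each $e_N$ up to the nearest number $2^km^{-6}$ with integer $k\ge0$. Rounding up cannot decrease $W$. Since the doubling of $e_N$ is already paid for, the sum is at most $\sum_iy_i+2m^{-5}\le\sum_iy_i+m^{-4}$.

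The values, their multiplicities, the floors and the sizes of the staircases can be chosen in $m^{O(1)}$ ways. The size of a staircase determines the lengths of its steps. Its heights form a nonincreasing sequence of $O(\log m)$ terms from a fixed set of $O(\log m)$ numbers, which leaves $2^{O(\log m)}$ choices. Let $\mathcal N$ be the set of all sorted vectors of this form. It has $m^{O(1)}$ elements and depends only on $m$.

In the small variance case, the rounded vector may depend on the conditioning, but only through the multiset of bids in $Q$. There are $m^{O(1)}$ possibilities, so one of them serves a set of conditionings of polynomial probability. That vector reaches $T$ with polynomial unconditional probability. \hfill$\square$

\end{document}
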